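\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\title{Imbalanced decomposable circuits over rings can efficiently represent CNFs of bounded treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $0\le\alpha<1$. A conjunction gate of a circuit on $n$ variables is
$\alpha$-imbalanced if at most one of its inputs has more than $n^{\alpha}$ variables.
Razgon (2025) proved that Decision \textsc{dnnf}s with such gates cannot represent
\textsc{cnf}s of bounded primal treewidth in \textsc{fpt} size. We determine how far this
extends when disjunction and conjunction are replaced by the operations of a commutative
semiring.

Our main result is that the lower bound fails as soon as terms can cancel. Over every
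commutative ring and for every $\varepsilon>0$, a \textsc{cnf} of primal treewidth $k$
has an $\alpha$-imbalanced decomposable circuit of size
$f(k,\varepsilon)\cdot(n+n^{(2+\varepsilon)(1-\alpha)})$, where $f$ is doubly exponential
in $k$. For $\alpha>1/2$ this gives size linear in $n$. The \textsc{cnf} also has a
read-once parity branching program of size $f(k,\varepsilon)\cdot n^{2+\varepsilon}$,
whereas non-deterministic read-once programs are known to need size $n^{\Omega(k)}$ in the
worst case.

Rings are the only commutative semirings for which an \textsc{fpt} bound holds. We also
show that Boolean negation can replace subtraction, provided that the variables of the
\textsc{cnf} are first split into copies along a tree decomposition.
\end{abstract}

\noindent{\bf Keywords:} knowledge compilation, parity branching programs, treewidth,
fixed-parameter tractability.

\section{Introduction}

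\subsection{Statement of the results and motivation}

A \textsc{cnf} with $n$ variables and primal treewidth $k$ has a Decomposable Negation
Normal Form (\textsc{dnnf}) of size $2^{O(k)}n$ \cite{Darwiche}. The conjunction gates
are essential for this. A \textsc{dnnf} that only forms conjunctions with literals is a
non-deterministic read-once branching program ($1$-\textsc{nbp}), and these may need size
$n^{\Omega(k)}$ \cite{Razgon16}.

Razgon \cite{Razgon25} studied the models in between. A conjunction is
$\alpha$-\emph{imbalanced} if at most one of its inputs has more than $n^{\alpha}$
variables. For Decision \textsc{dnnf}s with such conjunctions, Theorem 1 of
\cite{Razgon25} gives the lower bound $n^{\Omega((1-\alpha)\sqrt{k})}$. That paper
conjectures that a non-\textsc{fpt} bound persists when decision gates are replaced by
arbitrary disjunctions.

These results suggest that a decomposable representation of \textsc{fpt} size must
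conjoin two large subcircuits somewhere, no matter how it combines alternatives. To test
this, we let the circuit add and multiply in a commutative semiring $K$. The Boolean
semiring gives \textsc{dnnf}s. The field $\mathbb{F}_2$ gives the parity mode of
acceptance, a standard variant of non-determinism for branching programs \cite{Wegener}.
The reals give decomposable arithmetic circuits with negative constants, which are
studied in knowledge compilation \cite{dCM} and still support weighted model counting.

\begin{question}\label{q:main}
Over which commutative semirings do \textsc{cnf}s have $\alpha$-imbalanced decomposable
circuits of \textsc{fpt} size, parameterized by the primal treewidth?
\end{question}

Our main result is that every ring has this property, even for $\alpha=0$.

\begin{theorem}\label{th:main}
For every $\varepsilon>0$ there is a constant $c$ such that the following holds. Let $K$
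be a commutative ring, let $0\le\alpha<1$, and let $\varphi$ be a \textsc{cnf} with $n$
variables and primal treewidth at most $k$, where $k\ge1$. Then $\varphi$ is represented
over $K$ by
\begin{enumerate}
\item an $\alpha$-imbalanced decomposable circuit of size at most
$2^{2^{ck}}\bigl(n+n^{(2+\varepsilon)(1-\alpha)}\bigr)$;
\item a read-once branching program of size at most $2^{2^{ck}}n^{2+\varepsilon}$.
\end{enumerate}
\end{theorem}

For $\alpha>1/2$ and small enough $\varepsilon$, the first bound is linear in $n$, which
is the best possible dependence on $n$. The second bound shows that the lower bound of
\cite{Razgon16} becomes false if `there is an accepting path' is replaced by `the number
of accepting paths is odd'. It follows that the lower bounds exponential in the pathwidth,
known for $1$-\textsc{nbp}s on monotone \textsc{cnf}s of bounded degree and arity
\cite{Razgon16,ACMS}, have no analogue for parity programs.

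To our knowledge, the best previous bound for read-once programs over any field was
$n^{O(k)}$, inherited from \textsc{obdd}s \cite{FPV}. More generally, a tree tensor
network with $m$ nodes, bounded degree and dimension $D$ is usually turned into a
read-once program by choosing a good order of its nodes. This costs $m^{O(\log D)}$; see
\cite{CC} for a recent use. We prove Theorem \ref{th:main} for all such networks, with an
exponent of $m$ that does not depend on $D$ (Theorem \ref{th:network}).

The next theorem completes the answer to Question \ref{q:main}.

\begin{theorem}\label{th:dichotomy}
Fix $0\le\alpha<1$ and a commutative semiring $K$. \textsc{cnf}s have $\alpha$-imbalanced
decomposable circuits over $K$ of \textsc{fpt} size, parameterized by the primal
treewidth, if and only if $K$ is a ring. If $K$ is not a ring, then for each $k\ge1$
infinitely many \textsc{cnf}s of primal treewidth at most $k$ need size
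$n^{\Omega((1-\alpha)k)}$.
\end{theorem}

The lower bound reduces to the Boolean case, which is the statement conjectured in
\cite{Razgon25}. We include a short proof of it because the dichotomy needs it.

Finally, we consider cancellation inside Boolean circuits. A \emph{d-D circuit}
\cite{Monet} has decomposable conjunctions and deterministic disjunctions, and may negate
any gate. The \emph{split form} $\varphi^*$ of a \textsc{cnf} $\varphi$ gives each bag of
a tree decomposition its own copies of the variables, and requires the copies in adjacent
bags to be equal (Definition \ref{def:split}). The satisfying assignments of $\varphi$ and
$\varphi^*$ are in bijection, and treewidth $k$ grows to at most $2k+1$.

\begin{theorem}\label{th:negation}
If $\varphi$ has $n$ variables and primal treewidth at most $k$, where $k\ge1$, then
$\varphi^*$ has a d-D circuit of size $2^{O(2^k)}n^{O(1)}$ in which every conjunction has
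a literal as an input. In contrast, for fixed $k$ and $0\le\alpha<1$, there are infinitely
many such $\varphi$ for which $\alpha$-imbalanced \textsc{dnnf}s for $\varphi^*$ need
size $n^{\Omega((1-\alpha)k)}$.
\end{theorem}

\subsection{Overview of the approach}

Consider a branching program that traverses a tree decomposition. At some moment it has
about $\log n$ unfinished subtrees, and it stores $k$ bits for each of them. This is the
source of the size $n^{\Theta(k)}$. We let all the unfinished subtrees share one memory,
whose size does not depend on $n$.

The tool is a classical family of matrices $a_i,b_i$ with $a_ib_j+b_ja_i=I$ for $i=j$ and
$a_ib_j+b_ja_i=0$ otherwise \cite{JW}. For vectors $x,y$, put $a(x)=\sum_i x[i]a_i$ and
$b(y)=\sum_i y[i]b_i$. Then
\[
a(x)\,b(y)+b(y)\,a(x)=\Bigl(\sum_i x[i]\,y[i]\Bigr)\cdot I .
\]
Think of $x$ and $y$ as the tables of two subtrees. The program guesses which subtree to
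process first, and then processes each of them once. Either order alone garbles the
shared memory. In the sum of the two orders the damage cancels, and only the inner
product remains. Since the right-hand side is a multiple of the identity matrix, this
works whatever the memory held before. Hence the recursive calls can use the same memory,
and the program needs only about one extra bit per level.

The idea of computing in memory that is already in use comes from Barrington
\cite{Barrington}, Ben-Or and Cleve \cite{BC}, and catalytic computation \cite{BCKLS}.
Cook and Mertz \cite{CM} applied it to tree evaluation, which is the closest earlier use
that we know. Those programs restore the memory by repeating recursive calls, so they
read each input many times. Here the repetitions lie on \emph{different paths}, and the
program stays read-once. Anticommuting matrices also underlie the sum-of-squares
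identities of Hrube\v{s} \cite{Hrubes}. The freedom to read variables in different orders
on different paths is exploited in recent work on multilinear branching programs (see
\cite{Kush} and the references there). The aim in that work is to compute some polynomial
of full rank, whereas we must compute a prescribed function.

When $\alpha>0$, we apply the identity only to the top of the tree. Subtrees with at most
$n^{\alpha}$ variables are handled once, by ordinary dynamic programming, and enter the
circuit as the small inputs of conjunctions. This gives the linear bound for
$\alpha>1/2$.

\subsection{Structure of the paper}

Section \ref{sec:prelim} contains the definitions. Section \ref{sec:upper} derives
Theorem \ref{th:main} from an algebraic lemma, which is proved in Section
\ref{sec:engine}. Theorems \ref{th:dichotomy} and \ref{th:negation} are proved in
Sections \ref{sec:lower} and \ref{sec:negation}. Section \ref{sec:conclusion} lists what
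remains open. Two auxiliary lemmas from Section \ref{sec:prelim} are proved in the
Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Circuits and branching programs over semirings}

All semirings are commutative and have $0\neq1$. A semiring is a ring if $1$ has an
additive inverse. The Boolean semiring is $\mathbb{B}=(\{0,1\},\vee,\wedge)$.

\begin{definition}
A \emph{circuit over $K$} is a \textsc{dag} with one output gate. Its input gates are
labelled by literals or by elements of $K$, and its other gates are binary sums and
products. Its size is the number of gates. For a gate $g$, let $Var(g)$ be the set of
variables that occur in the subcircuit with output $g$.

The circuit is \emph{decomposable} if the two inputs of each product have disjoint sets of
variables. It is \emph{$r$-light} if each product has an input $g$ with $|Var(g)|\le r$.
A circuit on $n$ variables is \emph{$\alpha$-imbalanced} if it is $n^{\alpha}$-light.
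\end{definition}

A \textsc{dnnf} is a decomposable circuit over $\mathbb{B}$. A d-D circuit may also have
negation gates, and the two inputs of each of its disjunctions must be
\emph{inconsistent}, that is, never true together.

\begin{definition}
A \emph{program over $K$} is a \textsc{dag}, possibly with parallel edges, with one source
and one sink and with labelled edges. Its size is the number of edges. Its value is the
sum, over all source-sink paths, of the product of the labels on the path. It is a
\emph{read-once branching program} if the labels are literals or elements of $K$, and no
variable occurs twice on a directed path.
\end{definition}

Under an assignment, each literal takes the value $0$ or $1$ of $K$. A circuit or program
\emph{represents} a \textsc{cnf} if its value is $1$ on the satisfying assignments and $0$
on all others. Read-once branching programs over $\mathbb{B}$ are the $1$-\textsc{nbp}s,
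and those over $\mathbb{F}_2$ are the read-once parity branching programs.

The following fact is due to Wang \cite{Wang}. A proof is included in the Appendix.

\begin{lemma}\label{lem:hom}
A commutative semiring that is not a ring has a homomorphism onto $\mathbb{B}$.
\end{lemma}

\subsection{Trees, pieces and hierarchies}

Let $T$ be a tree and $P\subseteq V(T)$. The \emph{boundary} $\partial P$ is the set of
edges with exactly one end in $P$. A \emph{piece} is a non-empty connected set of nodes.
A \emph{hierarchy} of $T$ is a rooted binary tree whose members are subsets of $V(T)$,
such that the root is $V(T)$, the leaves are the singletons, and every other member is the
disjoint union of its two children.

The next lemma is a form of the standard balancing of tree decompositions
\cite{Bodlaender,CGIP}. We prove the exact version that we need in the Appendix.

\begin{lemma}\label{lem:balance}
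Let $T$ be a tree with $m$ nodes and maximum degree at most $3$.
\begin{enumerate}
\item $T$ has a hierarchy of height at most $2\log_{4/3}m$ in which every member is a
piece with at most $4$ boundary edges.
\item For each integer $q\ge1$, $T$ has a hierarchy in which every member has at most
$48\cdot2^q$ boundary edges, and every member at depth $d$ has at most
$\max\{1,\,m\cdot2^{-q\lfloor d/(q+4)\rfloor}\}$ nodes.
\end{enumerate}
\end{lemma}

\subsection{CNFs and tree networks}

The primal graph of a \textsc{cnf} joins two variables if they occur in a common clause.
A tree decomposition $(T,(B_u)_{u\in V(T)})$ of this graph has two properties: the
variables of each clause lie together in some bag $B_u$, and the nodes whose bags contain
a given variable form a piece. Its width is the largest size of a bag minus one.

A \textsc{cnf} with $n$ variables and primal treewidth at most $k$ has a decomposition of
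width at most $k$ with at most $n$ nodes. For each variable $x$, attach a new leaf with
bag $\{x\}$ to a node whose bag contains $x$, and call this leaf the \emph{owner} of $x$.
Then replace each node of degree $d>3$ by a path of $d-2$ nodes of degree $3$ with the
same bag. The result has maximum degree at most $3$ and at most $4n$ nodes. We call it a
\emph{standard decomposition}.

\begin{definition}
A \emph{tree network} of dimension $D$ over $K$ consists of a tree $T$ of maximum degree
at most $3$ and a function $w_u$ with values in $K$ for each node $u$. Every Boolean
variable is owned by exactly one node, and a node owns at most one variable. The arguments
of $w_u$ are a label from $[D]$ for each edge incident with $u$, and the value of the
variable owned by $u$, if any. The network \emph{computes} the function
\[
\sum_{\lambda:E(T)\to[D]}\ \prod_{u\in V(T)}w_u
\]
of the Boolean variables.
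\end{definition}

\begin{lemma}\label{lem:cnfnetwork}
A \textsc{cnf} $\varphi$ with $n$ variables and primal treewidth at most $k$ is computed
over any semiring by a tree network of dimension $2^{k+1}$ with at most $4n$ nodes.
\end{lemma}

\begin{proof}
Take a standard decomposition. For each edge $uu'$, encode the assignments to
$B_u\cap B_{u'}$ by distinct labels. Let $w_u=1$ if some assignment to $B_u$ induces all
the arguments of $w_u$ and satisfies all the clauses whose variables lie in $B_u$.
Otherwise let $w_u=0$.

Fix an assignment $\mathbf{a}$ to all the variables and a labelling whose product is
non-zero. The witnessing assignments of adjacent bags agree on their common variables,
and the owner of $x$ gives $x$ the value $\mathbf{a}(x)$. As the bags containing $x$ form
a piece, all the witnessing assignments are restrictions of $\mathbf{a}$. So only the
labelling induced by $\mathbf{a}$ can contribute. It contributes $1$ if $\mathbf{a}$
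satisfies $\varphi$, and $0$ otherwise.
\end{proof}

\begin{definition}\label{def:split}
Fix a standard decomposition of $\varphi$. The \emph{split form} $\varphi^*$ has a
variable $x_u$ for each node $u$ and each $x\in B_u$. Each clause of $\varphi$ is
rewritten in the variables $x_u$ of one node $u$ whose bag contains its variables. For
each edge $uu'$ and each $x\in B_u\cap B_{u'}$, two further clauses express $x_u=x_{u'}$.
\end{definition}

If the decomposition has width at most $k$, then $\varphi^*$ has at most $4(k+1)n$
variables. Its primal treewidth is at most $2k+1$: root $T$, and use as the bag of $u$ the
copies at $u$ and at its parent.

\section{An FPT upper bound for imbalanced circuits over rings}\label{sec:upper}

\begin{theorem}\label{th:network}
For every $\varepsilon>0$ there is a constant $c$ such that the following holds. Let $f$
be computed by a tree network with $m$ nodes and dimension $D\ge2$ over a commutative ring
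$K$. Then $f$ is computed over $K$ by
\begin{enumerate}
\item an $r$-light decomposable circuit of size at most
$2^{D^c}\bigl(m+(m/r)^{2+\varepsilon}\bigr)$, for each real $r$ with $1\le r\le m$;
\item a read-once branching program of size at most $2^{D^c}m^{2+\varepsilon}$.
\end{enumerate}
\end{theorem}

Theorem \ref{th:main} follows from Lemma \ref{lem:cnfnetwork} by taking $D=2^{k+1}$,
$n\le m\le4n$ and $r=n^{\alpha}$. The proof of Theorem \ref{th:network} rests on the
following lemma, which is proved in Section \ref{sec:engine}.

\begin{lemma}\label{lem:engine}
Let $K$ be a commutative ring and let $q,\Delta\ge1$ be integers. Let $H$ be a rooted tree
of height at most $\ell$ in which each inner node $t$ has two children $t',t''$ and
carries a bilinear map $\beta_t:K^{\Delta}\times K^{\Delta}\to K^{\Delta}$. Give each leaf
$t$ its own vector $v_t$ of $\Delta$ indeterminates, and put
$v_t=\beta_t(v_{t'},v_{t''})$ at the inner nodes.

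Then the first coordinate of the vector at the root is the value of a program of size
\[
O\bigl(\Delta\cdot4^{(q+2)\Delta}\cdot2^{(2+1/q)\ell}\bigr)
\]
whose labels are indeterminates and elements of $K$. For each leaf $t$, every source-sink
path has exactly one edge labelled by an indeterminate of $t$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:network}]
Choose $q$ with $(2+1/q)(1+4/q)\le2+\varepsilon$. Take the hierarchy of Lemma
\ref{lem:balance}(2), and put $\Delta=D^{48\cdot2^q}$.

For a member $P$ of the hierarchy, let $X_P$ be the set of variables owned by nodes of
$P$. For a labelling $\lambda$ of $\partial P$, let $v_P[\lambda]$ be the sum of
$\prod_{u\in P}w_u$ over all labellings of the edges with both ends in $P$. This is a
function of $X_P$. After padding with zeros, $v_P$ is a vector of length $\Delta$, and $f$
is the first coordinate of $v_{V(T)}$. If $P$ has children $P',P''$, then
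\begin{equation}\label{eq:contract}
v_P[\lambda]=\sum_{\mu}
v_{P'}\bigl[(\lambda\cup\mu)|_{\partial P'}\bigr]\cdot
v_{P''}\bigl[(\lambda\cup\mu)|_{\partial P''}\bigr],
\end{equation}
where $\mu$ ranges over the labellings of the edges between $P'$ and $P''$. So $v_P$ is a
fixed bilinear function of $v_{P'}$ and $v_{P''}$.

Put $\ell=(q+4)\lceil\log_2(m/r)/q\rceil$, and let $H$ be the part of the hierarchy at
depth at most $\ell$. The leaves of $H$ partition $V(T)$, and each of them has at most $r$
nodes. Since $\ell\le(1+4/q)\log_2(m/r)+q+4$, Lemma \ref{lem:engine} gives a program $\Pi$
of size
\[
2^{O(q\Delta)}\cdot(m/r)^{2+\varepsilon}.
\]
Its value is $f$ when the coordinates of the vectors $v_P$, for the leaves $P$ of $H$, are
substituted for the indeterminates.

For the second statement take $r=1$. Each substituted label is then a constant or has the
form $c_0\cdot\neg x+c_1\cdot x$ with $c_0,c_1\in K$. In the latter case replace the edge
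by two parallel paths of length two. Each source-sink path now reads each variable exactly
once. Every directed path extends to a source-sink path, so the program is read-once.

For the first statement, begin by computing $v_P$ for the leaves of $H$ and all their
descendants in the hierarchy. Use the form $c_0\cdot\neg x+c_1\cdot x$ or a constant for
singletons, and \eqref{eq:contract} for the other members. This takes $O(\Delta^3m)$
gates. The products are decomposable, and no gate has more than $r$ variables.

Next create a gate $g_p$ for each vertex $p$ of $\Pi$. At the sink put $g_p=1$. At any
other vertex put
\[
g_p=\sum_{e=(p,p')}\mathrm{label}(e)\times g_{p'},
\]
where a non-constant label is one of the gates already built. The gate of the source
computes $f$, and we have added $O(|\Pi|)$ gates. Each label has at most $r$ variables, so
the circuit is $r$-light.

Suppose that the label of $e=(p,p')$ is a coordinate of $v_P$. Then no edge reachable from
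$p'$ is labelled by a coordinate of $v_P$, since otherwise some source-sink path would
have two such edges. Hence $Var(g_{p'})\cap X_P=\emptyset$, and the circuit is
decomposable.

Finally, $2^{O(q\Delta)}\le2^{D^c}$ for a constant $c$ that depends only on $q$.
\end{proof}

\begin{remark}
Theorem \ref{th:network} also applies to \textsc{cnf}s of incidence treewidth $k$, with
$D=2^{k+1}$ and $m$ linear in the number of variables and clauses. Introduce a variable
$y_C$ for each clause $C$, and consider the clauses $\neg y_C\vee\neg l$ for all literals
$l\in C$. Their primal graph is the incidence graph of the given \textsc{cnf}. Apply Lemma
\ref{lem:cnfnetwork} to them. At the owner $u$ of each $y_C$, replace $w_u$ by
$w_u|_{y_C=0}-w_u|_{y_C=1}$. The new network computes
$\prod_C\bigl(1-\prod_{l\in C}\neg l\bigr)$, as required.
\end{remark}

\section{Proof of Lemma \ref{lem:engine}}\label{sec:engine}

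We first recall the Jordan--Wigner matrices \cite{JW}. Let
\[
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},
\]
and for $i\in[\Delta]$ define the Kronecker products
\[
a_i=Z^{\otimes(i-1)}\otimes A\otimes I_2^{\otimes(\Delta-i)},\qquad
b_i=Z^{\otimes(i-1)}\otimes A^{\top}\otimes I_2^{\otimes(\Delta-i)}.
\]
This is the only step of the proof that uses the element $-1$ of $K$. We have
\begin{equation}\label{eq:car}
a_ib_j+b_ja_i=\begin{cases}I&\text{if }i=j,\\0&\text{if }i\neq j.\end{cases}
\end{equation}
For $i=j$ this follows from $Z^2=I_2$ and $AA^{\top}+A^{\top}A=I_2$. For $i\neq j$, the
Kronecker factors of $a_i$ and $b_j$ commute in every position except $\min\{i,j\}$. In
that position they anticommute, because $ZA=-AZ$ and $ZA^{\top}=-A^{\top}Z$.

Put $N=2^{(q+2)\Delta}$. View $K^N$ as the tensor product of $q+2$ copies of
$K^{2^{\Delta}}$, which we call \emph{registers}. Let $a_i^s$ and $b_i^s$ be the
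$N\times N$ matrices that act as $a_i$ and $b_i$ on register $s$ and as the identity on
the other registers. For $J\subseteq[q+2]$, let $\mathcal{A}_J$ be the $K$-algebra
generated by $I$ and all $a_i^s,b_i^s$ with $s\in J$. If $s\notin J$, then $b_j^s$
commutes with every element of $\mathcal{A}_J$.

Let $e_1,\dots,e_{\Delta}$ be the standard basis of $K^{\Delta}$, and write
$b^s(y)=\sum_jy[j]\,b_j^s$. Linear and bilinear maps extend in the usual way to vectors
whose entries are polynomials over $K$.

\begin{lemma}\label{lem:identities}
Let $\rho:K^{\Delta}\to\mathcal{A}_J$ be linear, let
$\beta:K^{\Delta}\times K^{\Delta}\to K^{\Delta}$ be bilinear, and let $s\notin J$. Put
\[
M=\sum_i\rho(e_i)\,a_i^s,\qquad \rho'(x)=\sum_i\rho(\beta(x,e_i))\,a_i^s .
\]
Then $\rho'$ is a linear map into $\mathcal{A}_{J\cup\{s\}}$, and for all vectors $x,y$ of
polynomials
\begin{align}
\rho(y)&=M\,b^s(y)+b^s(y)\,M,\label{eq:reset}\\
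\rho(\beta(x,y))&=\rho'(x)\,b^s(y)+b^s(y)\,\rho'(x).\label{eq:split}
\end{align}
\end{lemma}

\begin{proof}
The statement about $\rho'$ is immediate. Since $b_j^s$ commutes with $\rho(e_i)$, the
right-hand side of \eqref{eq:reset} equals
\[
\sum_{i,j}y[j]\,\rho(e_i)\,(a_i^sb_j^s+b_j^sa_i^s).
\]
By \eqref{eq:car} this is $\sum_iy[i]\rho(e_i)=\rho(y)$. The same computation, with
$\rho(\beta(x,e_i))$ in place of $\rho(e_i)$, gives \eqref{eq:split}.
\end{proof}

We now turn these identities into a program. A \emph{block} is an edge-labelled
\textsc{dag} with $N$ numbered entries, which have no incoming edges, and $N$ further
numbered exits, which have no outgoing edges. Its \emph{matrix} has in position $(p,p')$
the sum, over the paths from entry $p$ to exit $p'$, of the products of the labels.

Given two disjoint blocks, identifying the exits of the first with the entries of the
second multiplies their matrices. Identifying entries with entries and exits with exits
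adds their matrices. Neither operation creates edges. A constant matrix has a block with
$N^2$ edges.

A \emph{task} is a triple $(t,J,\rho)$, where $t$ is a node of $H$, $|J|\le q+1$, and
$\rho:K^{\Delta}\to\mathcal{A}_J$ is linear. For each task we build a block with the
following two properties.
\begin{itemize}
\item[(P1)] Its matrix is $\rho(v_t)$.
\item[(P2)] Each entry-exit path carries exactly one indeterminate of each leaf in the
subtree rooted at $t$, and no other indeterminates.
\end{itemize}
There are $q+2$ registers, so we can always choose a register $s\notin J$. We distinguish
three cases.

\begin{enumerate}
\item \emph{Leaf.} Suppose that $t$ is a leaf. For all $p,p'\in[N]$ and $i\in[\Delta]$,
join entry $p$ to exit $p'$ by a path of two edges, labelled $\rho(e_i)_{p,p'}$ and
$v_t[i]$. This takes $2\Delta N^2$ edges.

\item \emph{Reset.} Suppose that $t$ is an inner node and $|J|=q+1$. Take two copies of
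the block for $(t,\{s\},b^s)$ and two blocks for the constant matrix $M$. Combine them as
in \eqref{eq:reset}.

\item \emph{Split.} Suppose that $t$ is an inner node and $|J|\le q$. Define $\rho'$ using
$\beta=\beta_t$. Take two copies of the block for $(t',J\cup\{s\},\rho')$ and two copies
of the block for $(t'',\{s\},b^s)$. Combine them as in \eqref{eq:split}.
\end{enumerate}

A reset is always followed by a split, so the recursion terminates. Property (P1) follows
by induction from Lemma \ref{lem:identities}. Note that the recursive calls may use the
registers of $J$ again. This is harmless, since only the matrices of the resulting blocks
enter the identities.

Property (P2) also follows by induction. In a reset, a path crosses one block for $t$ and
one constant block. In a split, it crosses one block for $t'$ and one for $t''$, in one of
the two orders.

Apply the construction to the root of $H$, with $J=\emptyset$ and $\rho(y)=y[1]\cdot I$.
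Take entry $1$ as the source and exit $1$ as the sink, and delete everything that lies on
no source-sink path. By (P1) and (P2), this program has the required value and the
required property of paths.

It remains to bound its size. Consider the recursion tree, in which a split has four
children and a reset has two. A branch contains at most $\ell$ splits. At the start and
after each reset we have $|J|\le1$, and a split increases $|J|$ by at most one. Hence
there are at least $q$ splits before the first reset and between any two resets, so a
branch contains at most $\ell/q$ resets.

The product of the numbers of children along any branch is therefore at most
$4^{\ell}2^{\ell/q}$. It follows that the recursion tree has at most $2^{(2+1/q)\ell}$
leaves, and fewer inner nodes than leaves. Each of its nodes contributes $O(\Delta N^2)$
edges. As $N^2=4^{(q+2)\Delta}$, the lemma follows. \qed

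\section{An XP lower bound for semirings that are not rings}\label{sec:lower}

We use the instances of \cite{Razgon25}. Let $T[h]$ be the complete ternary tree of height
$h\ge1$, and let $T[h,k]$ be its Cartesian product with a path on $k$ vertices. This graph
has $n=k(3^{h+1}-1)/2$ vertices. It is bipartite, its maximum degree is at most $6$, and
its treewidth is at most $2k-1$. The \textsc{cnf} $\varphi(T[h,k])$ has a clause $u\vee v$
for each edge $uv$. For $r\ge1$ put
\[
C(r)=k\bigl(h-1-\log_3(2r+3kh+2)\bigr).
\]
The following two lemmas are proved in Subsections \ref{sec:cut} and \ref{sec:dnnf}.

\begin{lemma}\label{lem:cut}
If $S$ is a set of vertices of $T[h,k]$ with $\bigl||S|-n/2\bigr|\le r$, then at least
$C(r)$ edges have exactly one end in $S$.
\end{lemma}

\begin{lemma}\label{lem:dnnf}
An $r$-light \textsc{dnnf} for $\varphi(T[h,k])$ has size
$\Omega\bigl((64/63)^{C(r)/24}\bigr)$.
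\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:dichotomy}]
If $K$ is a ring, apply Theorem \ref{th:main}. Otherwise, take an $\alpha$-imbalanced
decomposable circuit over $K$ that represents $\varphi(T[h,k])$. Applying the homomorphism
of Lemma \ref{lem:hom} to its constants gives an $n^{\alpha}$-light \textsc{dnnf} of the
same size for the same \textsc{cnf}. For fixed $k$ and $\alpha$, and $h\to\infty$,
\begin{equation}\label{eq:C}
C(r)\ge(1-\alpha-o(1))\,k\log_3n\qquad\text{whenever }r=O(n^{\alpha}).
\end{equation}
So Lemma \ref{lem:dnnf} gives size $n^{\Omega((1-\alpha)k)}$. To obtain treewidth at most
$k$, use $T[h,\lceil k/2\rceil]$.
\end{proof}

\begin{remark}
Cancellation alone does not suffice for Theorem \ref{th:main}(2): the order of the
variables must vary as well. Suppose that a program for $\varphi(T[h,k])$ over a field
reads all the variables in the same order on every source-sink path. Let $S$ consist of
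the first $\lfloor n/2\rfloor$ of them. Consider the matrix of the function, with rows
indexed by the assignments to $S$ and columns by those to the other variables. Its rank is
at most the size of the program.

For large $h$, Lemma \ref{lem:cut} and the degree bound give an induced matching of
$\Omega(k\log n)$ edges leaving $S$. Setting the variables outside this matching to $1$
yields the corresponding Kronecker power of the invertible matrix
$\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$. So the size is
$n^{\Omega(k)}$.
\end{remark}

\subsection{Proof of Lemma \ref{lem:cut}}\label{sec:cut}

We adapt the folklore argument that bisecting a complete ternary tree cuts $\Omega(h)$
edges. We may assume that at most $kh$ edges leave $S$, since $C(r)<kh$.

Let $S_i$ be the part of $S$ in the $i$-th copy of $T[h]$. At least
$\bigl||S_i|-|S_{i+1}|\bigr|$ edges between copies $i$ and $i+1$ leave $S$. So any two of
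the numbers $|S_i|$ differ by at most $kh$, and each of them is within $r+kh$ of
$(3^{h+1}-1)/4$.

Fix $i$, and let $p\le kh$ be the number of edges of the $i$-th copy that leave $S_i$. The
indicator function of $S_i$ is a signed sum of at most $p+1$ indicator functions of
complete rooted subtrees: one below each of these edges, and possibly the whole tree. Each
such subtree has $(3^j-1)/2$ vertices for some $j$. Hence $2|S_i|$ is within $p+1$ of a
signed sum $\sigma$ of at most $p+1$ powers of $3$. Therefore
\[
|\sigma-3^{h+1}/2|\le\delta,\qquad\text{where }\delta=2r+3kh+2 .
\]

Working from small $j$ to large $j$, cancel opposite terms and rewrite $3^j+3^j$ as
$3^{j+1}-3^j$, and likewise for negative terms. This never increases the number of terms.
It ends with $\sigma=\sum_jd_j3^j$, where $d_j\in\{-1,0,1\}$ and at most $p+1$ of the
digits $d_j$ are non-zero.

Suppose that $d_j=0$ for some $0\le j\le h$. Then $\sigma$ is within $(3^j-1)/2$ of a
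multiple of $3^{j+1}$. The distance from $3^{h+1}/2$ to the nearest such multiple is
$3^{j+1}/2$, so $\delta>3^j$. Thus $d_j\neq0$ whenever $\log_3\delta\le j\le h$, which
gives $p+1\ge h-\log_3\delta$. Summing over the $k$ copies proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:dnnf}}\label{sec:dnnf}

We follow the bottleneck arguments of \cite{Razgon16,BCMS}, and descend through the large
inputs of conjunctions as in \cite{Razgon25}.

Let the \textsc{dnnf} have size $L$. The function depends on all $n$ variables, so they
all occur in the circuit and $L\ge n$. Whenever an input of a disjunction misses a
variable $x$ of that disjunction, conjoin it with $x\vee\neg x$, one variable at a time.
We obtain an equivalent $r$-light \textsc{dnnf} with $O(nL)=O(L^2)$ gates, in which the
two inputs of each disjunction have the same variables.

For each satisfying assignment, walk down from the output. At a disjunction move to a true
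input. At a conjunction move to an input with the largest number of variables. Stop at the
first gate $g$ with $|Var(g)|\le n/2$. Each step loses at most $r$ variables, so Lemma
\ref{lem:cut} applies to $S=Var(g)$. Let $R_g$ be the set of satisfying assignments whose
walks stop at $g$.

For $\mathbf{a},\mathbf{b}\in R_g$, consider the assignment that agrees with $\mathbf{b}$
on $S$ and with $\mathbf{a}$ elsewhere. It makes $g$ true. By decomposability, the
conjunction inputs not taken by the walk of $\mathbf{a}$ have no variables in $S$, so they
remain true. Hence this assignment is satisfying.

Consequently, each edge leaving $S$ has an end that is $1$ in every member of $R_g$. There
are at least $C(r)/6$ such ends. Since the graph is bipartite, at least $C(r)/12$ of them
form an independent set.

Now let each edge choose one of its ends, uniformly and independently. Set the chosen
vertices to $1$ and the others to $0$. The result is a satisfying assignment. The vertices
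of an independent set receive independent values, and each is $1$ with probability at most
$63/64$. So each $R_g$ has probability at most $(63/64)^{C(r)/12}$. The $O(L^2)$ sets
$R_g$ cover all satisfying assignments, and the lemma follows. \qed

\section{Proof of Theorem \ref{th:negation}}\label{sec:negation}

We start with the lower bound. Let $\varphi=\varphi(T[h,\lceil k/2\rceil])$, and take an
$\alpha$-imbalanced \textsc{dnnf} for $\varphi^*$. Keep one copy of each variable, and
replace all literals of the other copies by $1$. In a \textsc{dnnf}, this quantifies those
copies existentially \cite{Darwiche}. The result is an $r$-light \textsc{dnnf} for
$\varphi$ with $r=(4(k+1)n)^{\alpha}$. Lemma \ref{lem:dnnf} and \eqref{eq:C} give the
bound.

For the upper bound, observe that a d-D circuit can subtract a gate $W$ from a gate $U$
whenever $W$ implies $U$. Indeed, the difference is $\neg(\neg U\vee W)$, and the inputs
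of this disjunction are inconsistent. We arrange for every cancellation to be of this
kind.

Let $T$ be the tree of the standard decomposition, and put $D=2^{k+1}$. Take the matrices
of Section \ref{sec:engine} over $\mathbb{Z}$, with $\Delta=D$, and let
$\gamma_i=a_i+b_i$. The matrix $A+A^{\top}$ has square $I_2$ and anticommutes with $Z$, so
\[
\gamma_i^2=I,\qquad\gamma_i\gamma_j=-\gamma_j\gamma_i\quad(i\neq j).
\]
Hence $-I$ and the $\gamma_i$ generate a group $\Gamma$ of order at most $2^{D+1}$. Put
$G=\Gamma^5$.

Take the hierarchy of Lemma \ref{lem:balance}(1). The two children of a member $P$ are
joined by exactly one edge $e$, and each edge of $T$ arises in this way exactly once.
Working from the root down, give $e$ a coordinate $s(e)\in[5]$ different from the
coordinates of the at most four edges of $\partial P$. By induction, the boundary edges of
each member have distinct coordinates.

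The variables \emph{of} $P$ are the copies $x_u$ with $u\in P$. Under a given assignment,
$P$ is \emph{valid} if all clauses of $\varphi^*$ on the variables of $P$ are satisfied.
The assignment also determines an element $\mu_P\in G$, as follows. For each edge $e=uu'$
of $T$, fix an injective encoding of the assignments to $B_u\cap B_{u'}$ by elements of
$[D]$. If $e\in\partial P$ and $u\in P$, then coordinate $s(e)$ of $\mu_P$ is $\gamma_i$,
where $i$ encodes the values of the copies at $u$. All other coordinates of $\mu_P$ are
$I$.

A \emph{family} is a tuple $F=(F_g)_{g\in G}$ of pairwise inconsistent gates. Let $P$ be a
member of the hierarchy, and let $F$ be a family whose gates have no variables of $P$. We
show how to add gates that form the family $F^P$ defined by
\[
F^P_g\text{ is true}\iff P\text{ is valid and }F_{g\mu_P^{-1}}\text{ is true}.
\]
In words, the index of the true gate is multiplied by $\mu_P$ on the right. The new gates
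will involve only the variables of $P$ and those of $F$.

Suppose first that $P$ is a single node. For each assignment $\tau$ to its variables under
which it is valid, take the gate $F_{g\mu_P^{-1}}$, with $\mu_P$ determined by $\tau$.
Conjoin it with the literals of $\tau$, one at a time. Let $F^P_g$ be the disjunction of
the results, which are pairwise inconsistent. This takes $O(kD|G|)$ gates in total.

Now let $P$ have children $P',P''$ joined by the edge $e$, and put $s=s(e)$. Let $z\in G$
have $-I$ in coordinate $s$ and $I$ elsewhere. Partition $G$ into $G_0$ and $G_1=zG_0$ so
that membership depends only on coordinate $s$. Coordinate $s$ of $\mu_P$ is $I$. So, for
$g\in G_0$, the function $F^P_g$ is determined by the gates of $F$ indexed by $G_0$.

Let $E$ be the family obtained from $F$ by replacing the gates indexed by $G_1$ with the
constant $0$. Recursively construct
\[
U=(E^{P'})^{P''},\qquad W=(E^{P''})^{P'} .
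\]
We claim that, for each $g\in G_0$, the gate $W_{zg}$ implies $U_g$, and
\begin{equation}\label{eq:difference}
F^P_g=\neg(\neg U_g\vee W_{zg}).
\end{equation}

Fix an assignment. If no gate of $E$ is true, or if $P'$ or $P''$ is not valid, then
$U_g$, $W_{zg}$ and $F^P_g$ are all false. Otherwise, let $g_0\in G_0$ be the index of the
true gate of $E$. The true gates of $U$ and $W$ have indices $g_0\mu_{P'}\mu_{P''}$ and
$g_0\mu_{P''}\mu_{P'}$, respectively. Let $i$ and $j$ encode the copies at the two ends of
$e$. The two products $\mu_{P'}\mu_{P''}$ and $\mu_{P''}\mu_{P'}$ agree with $\mu_P$
outside coordinate $s$. In coordinate $s$ they are $\gamma_i\gamma_j$ and
$\gamma_j\gamma_i$.
\begin{itemize}
\item If $i\neq j$, then $P$ is not valid. The two indices differ by the central
involution $z$, so $U_g$ and $W_{zg}$ have the same value. Both sides of
\eqref{eq:difference} are false.
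\item If $i=j$, then $P$ is valid, and both indices equal $g_0\mu_P\in G_0$. Since
$zg\in G_1$, the gate $W_{zg}$ is false. Both sides of \eqref{eq:difference} are true
exactly when $g=g_0\mu_P$.
\end{itemize}
This proves the claim, so we may add the gates of \eqref{eq:difference}. For $g\in G_1$,
repeat the construction with $G_0$ and $G_1$ exchanged.

Processing $P$ thus calls each child four times and adds $O(|G|)$ further gates. A member
at depth $d$ is processed $4^d$ times. The hierarchy has $O(n)$ members and height
$O(\log n)$, so the total size is $kD|G|\cdot n^{O(1)}=2^{O(2^k)}n^{O(1)}$. Conjunctions
are created only at single nodes, and each has a literal as an input.

Finally, start with the family $F$ that is $1$ at the identity of $G$ and $0$ elsewhere.
As $\partial V(T)$ is empty, the gate of $F^{V(T)}$ indexed by the identity computes
$\varphi^*$. \qed

\section{Conclusion}\label{sec:conclusion}

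The non-\textsc{fpt} lower bound for imbalanced conjunction extends to every commutative
semiring that is not a ring, and to no ring. Three questions remain open.

The first concerns the exponent of $n$. Our bound is linear for $\alpha>1/2$, and its
exponent rises to $2+\varepsilon$ as $\alpha$ decreases to $0$. We have no superlinear
lower bound over rings, so we do not know whether the threshold $1/2$ is real.

The second concerns the dependence on $k$. It is doubly exponential because the matrices
in \eqref{eq:car} have order $2^{\Delta}$, while $\Delta$ is itself exponential in $k$. We
do not claim that this is optimal.

The third is whether Theorem \ref{th:negation} holds for $\varphi$ itself in place of
$\varphi^*$. Our proof uses the fact that adjacent pieces interact only through a test of
equality. A natural first case is whether $\varphi(T[h,k])$ has $\alpha$-imbalanced d-D
circuits of \textsc{fpt} size. By Theorem \ref{th:main}, a negative answer would need an
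argument that does not apply to decomposable circuits over any ring.

\appendix

\section{Proof of Lemma \ref{lem:hom}}

Call an ideal $Q$ of $K$ \emph{hereditary} if $x+y\in Q$ implies $x\in Q$. The elements
that have additive inverses form a hereditary ideal. It does not contain $1$, because $K$
is not a ring. By Zorn's lemma there is a hereditary ideal $Q$ that is maximal subject to
$1\notin Q$.

Let $x,y\notin Q$. The summands of elements of $Q+xK$ form a hereditary ideal that
properly contains $Q$. Hence $1+u\in Q+xK$ for some $u$. Likewise $1+u'\in Q+yK$ for some
$u'$. Multiplying, we get $1+u+u'+uu'\in Q+xyK$. If $xy$ were in $Q$, this would give
$1\in Q$. So $xy\notin Q$.

Thus a product lies outside $Q$ exactly when both factors do, and a sum lies outside $Q$
exactly when some summand does. The indicator function of $K\setminus Q$ is the required
homomorphism. \qed

\section{Proof of Lemma \ref{lem:balance}}

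We use two ways of cutting a piece $P$ along an edge into two pieces.

\begin{itemize}
\item[(A)] \emph{If $|P|\ge2$, we can cut so that each side has at least $|P|/4$ nodes.}
Take a node whose removal from $P$ leaves components of size at most $|P|/2$. There are at
most three components, so the largest has at least $\lceil(|P|-1)/3\rceil\ge|P|/4$ nodes.
Cut it off.

\item[(B)] \emph{If $|\partial P|\ge4$, we can cut so that each side keeps at least two
edges of $\partial P$.}
The smallest subtree of $T$ containing $\partial P$ has the outer ends of these edges as
its leaves. It has at least four leaves, so it has two nodes of degree $3$, both in $P$.
Cut any edge of the path between them.
\end{itemize}

Both hierarchies are built in stages, starting from $V(T)$. A stage takes a piece $P$ with
$|P|\ge2$ and $|\partial P|\le3$, and partitions it into smaller pieces with at most $3$
boundary edges each.

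For the first statement, a stage applies (A) to $P$. Each of the two sides has at most $4$
boundary edges. If a side has exactly $4$, we apply (B) to it and get two pieces with $3$
boundary edges each. A stage takes at most two levels and multiplies the size by at most
$3/4$. This gives the bound on the height.

For the second statement, put $L=2^q$. A stage first applies (A) for as long as some part
has more than $\max\{1,|P|/L\}$ nodes. Each resulting part has more than $|P|/(4L)$ nodes,
so there are at most $4L$ parts. The sizes of their boundaries sum to at most
$2(4L-1)+3=8L+1$.

The stage then applies (B) for as long as some part has at least $4$ boundary edges. Each
application decreases by one the sum of $\max\{0,|\partial P'|-3\}$ over all parts $P'$.
So we finish with at most $12L+1\le2^{q+4}$ parts. Each of them has at most $3$ boundary
edges and at most $\max\{1,|P|/L\}$ nodes.

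Arrange these parts as the leaves of a binary tree of height at most $q+4$, and let each
inner member be the union of the parts below it. Such a union has at most
$3\cdot2^{q+4}=48\cdot2^q$ boundary edges. On the way from the root of the whole hierarchy
to a member at depth $d$, at least $\lfloor d/(q+4)\rfloor$ stages are completed. Hence
that member has at most $\max\{1,\,m\cdot2^{-q\lfloor d/(q+4)\rfloor}\}$ nodes. \qed

\end{document}
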